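# Tight Gradient Complexity of Variance-Reduced Hamiltonian Monte Carlo over All Tunings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the variance-reduced Hamiltonian Monte Carlo (HMC) methods of Hu, Huang and Huang can be improved. For a strongly log-concave target with $N$ components, their gradient complexity contains the term $N^{2/3}\kappa^{4/3}d^{1/3}\varepsilon^{-2/3}$. We show that its correct order is $N^{2/3}\kappa^{2/3}d^{1/3}\varepsilon^{-2/3}$, up to logarithms, when the normalized 2-Wasserstein accuracy $\varepsilon$ is bounded below by a constant. The lower bound holds for SAGA, SVRG, SARAH and SARGE with every friction, mass, step size, batch size and epoch length. It concerns the law of the output, whereas the known lower bound concerns the simulation of a diffusion path. Conversely, SVRG-HMC with low friction needs only $\tilde O(N\kappa^{1/2}+\kappa d^{1/2}\varepsilon^{-1}+N^{2/3}\kappa^{2/3}d^{1/3}\varepsilon^{-2/3})$ gradients, from a cold start and without a Lipschitz Hessian. In the high precision regime, this replaces $\kappa$ by $\sqrt\kappa$ throughout the original guarantee.

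## 1 Introduction

Bayesian inference often requires samples from a density $p^*\propto e^{-f}$ on $\mathbb R^d$, where $f=\sum_{i=1}^Nf_i$ has one component for each observation. A standard approach is to discretize the underdamped Langevin dynamics
$$dX_t=\xi V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma\xi V_t\,dt+\sqrt{2\gamma}\,dW_t. \tag{1}$$
Following [1], we call the resulting methods HMC. If $f$ is strongly convex with condition number $\kappa$, Cheng et al. [2] showed that $\tilde O(\kappa^2d^{1/2}/\varepsilon)$ steps give accuracy $\varepsilon$ in 2-Wasserstein distance. Each step costs $N$ component gradients.

Variance reduction lowers this cost. Zou et al. [3] analyzed HMC with SVRG [4]. Hu, Huang and Huang [1] used the mean-squared-error-bias (MSEB) property of Driggs et al. [5] to treat SVRG, SAGA [6], SARAH [7] and SARGE [5] together, with guarantees that persist for arbitrarily long runs. Lu, Ye and Zhou [8] bounded the bias of related schemes on smooth test functions. Outside the HMC family, Chen et al. [9] obtained a high-accuracy sampler of cost $\tilde O(N+\kappa\sqrt{Nd})$.

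The closest lower bound is in a sequel to [1]. It shows that approximating a trajectory of (1) takes $\Omega(N+N^{2/3}d^{1/3}\varepsilon^{-2/3})$ gradients [10]. This leaves the dependence on $\kappa$ open. It also does not constrain sampling, because a chain can have the right law without following the diffusion. Indeed, Chen, Chewi, Lu and Zhang [11] showed that a deterministic midpoint sampler beats the corresponding trajectory bound for full gradients. They also proved lower bounds for randomized midpoint samplers at bounded $\kappa$, by observing that all coordinates share one random variance. We use this mechanism too, with the minibatches as the source of randomness.

The guarantees of [1] use a friction high enough for synchronous coupling to contract. With lower friction the diffusion converges faster by a factor $\sqrt\kappa$. This was proved in $L^2$ by Cao, Lu and Wang [12] and in relative entropy by Lu [13]; see [14, 15] for randomized HMC. Altschuler, Chewi and Zhang [16] analyzed low-friction discretizations through a shifted auxiliary process. Our upper bound uses Lu's Lyapunov function and an auxiliary process of this kind.

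Table 1 compares the results. Our contributions are the following.

1. We prove a lower bound on the cost of sampling for all four estimators of [1], biased or unbiased, uniformly over all tuning parameters.
2. We prove that SVRG-HMC with low friction attains its main term. The new step is to realize the gradient noise as a random, nearly volume-preserving map of phase space. We know of no earlier guarantee for variance-reduced HMC in which this term is sublinear in $\kappa$.

| Method | Reference | Gradient complexity |
|---|---|---|
| HMC | [2] | $\tilde O(N\kappa^2d^{1/2}/\varepsilon)$ |
| SARAH-HMC, SARGE-HMC | [1] | $\tilde O(N+N^{1/2}\kappa^2d^{1/2}/\varepsilon)$ |
| SVRG-HMC, SAGA-HMC | [1] | $\tilde O(N\kappa^2+\kappa^2d^{1/2}/\varepsilon+N^{2/3}\kappa^{4/3}d^{1/3}/\varepsilon^{2/3})$ |
| SVRG-HMC | Corollary 1 | $\tilde O(N\kappa^{1/2}+\kappa d^{1/2}/\varepsilon+N^{2/3}\kappa^{2/3}d^{1/3}/\varepsilon^{2/3})$ |
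| All four, any tuning | Theorem 1 | $\tilde\Omega(N+\kappa+\kappa^{1/2}d^{1/2}/\varepsilon+N^{2/3}\kappa^{2/3}d^{1/3}/\varepsilon^{2/3})$ |

*Table 1. The variance-reduced upper bounds use batch size one. The last row is written for $\varepsilon=\Omega(1)$.*

## 2 Preliminary

We work in the setting of [1]. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Assumption 1 (Smooth components).** $f=\sum_{i=1}^Nf_i$, and each $\nabla f_i$ is $(L/N)$-Lipschitz. The components need not be convex.

**Assumption 2 (Strong convexity).** $f$ is $m$-strongly convex. We put $\kappa=L/m$.

**Assumption 3 (Initial point).** The minimizer is $0$ and $f(0)=0$. The chain starts at $(x_0,0)$ with $m\|x_0\|^2\le d$.

**Wasserstein distance.** We identify a random vector with its law, and accuracy $\varepsilon$ means $\sqrt m\,W_2(x_k,p^*)\le\varepsilon$. We write $\bar\varepsilon=\varepsilon/\sqrt d$. Rescaling position, velocity and time reduces every choice of $m$ and $\xi$ to
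$$m=1,\qquad L=\kappa,\qquad \xi=1,$$
and we use these units from now on. The analysis of [1] corresponds to $\gamma=2\sqrt\kappa$.

**Gradient estimators.** Every estimator starts from $\tilde\nabla_0=\nabla f(x_0)$. At step $k\ge1$ it draws a uniform $b$-element subset $\mathcal B_k$ of $\{1,\dots,N\}$. All random draws are independent.

- *SVRG* uses $\tilde\nabla_k=\frac Nb\sum_{i\in\mathcal B_k}(\nabla f_i(x_k)-\nabla f_i(\tilde x_k))+\nabla f(\tilde x_k)$. The snapshot is $\tilde x_k=x_k$ at $k=0$ and at each refresh, and $\tilde x_k=\tilde x_{k-1}$ otherwise. A refresh occurs with probability $1/p$ (*loopless*) or whenever $p$ divides $k$ (*periodic*).
- *SAGA* uses $\tilde\nabla_k=\frac Nb\sum_{i\in\mathcal B_k}(\nabla f_i(x_k)-\varphi^i_{k-1})+\sum_i\varphi^i_{k-1}$. Here $\varphi^i_k=\nabla f_i(x_k)$ if $k=0$ or $i\in\mathcal B_k$, and the other entries are kept.
- *SARAH* uses $\tilde\nabla_k=\nabla f(x_k)$ with probability $1/p$. Otherwise $\tilde\nabla_k=\tilde\nabla_{k-1}+\frac Nb\sum_{i\in\mathcal B_k}(\nabla f_i(x_k)-\nabla f_i(x_{k-1}))$.
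- *SARGE* uses $\tilde\nabla_k=\frac Nb\sum_{i\in\mathcal B_k}(\psi^i_k-\psi^i_{k-1})+\sum_i\psi^i_{k-1}+(1-\frac bN)\tilde\nabla_{k-1}$. Here $\psi^i_0=\frac bN\nabla f_i(x_0)$ and $\psi^i_k=\nabla f_i(x_k)-(1-\frac bN)\nabla f_i(x_{k-1})$ for $i\in\mathcal B_k$, and the other entries are kept.

The *refresh rate* is $q=1/p$ for SVRG and SARAH, and $q=b/N$ for SAGA and SARGE. Up to an absolute factor, the expected number of component gradients used in $K$ steps is
$$\mathcal Q=N+(b+qN)K.$$

**MSEB property.** Let $e_k=\tilde\nabla_k-\nabla f(x_k)$. We need only the bias identity in the MSEB property:
$$\mathbb E[e_k\mid\text{all Gaussian noise, and the estimator's draws before step }k]=(1-\rho_B)e_{k-1}. \tag{2}$$
Averaging the definitions over the draws of step $k$ gives (2), with $\rho_B=1$ for SVRG and SAGA and $\rho_B=q$ for SARAH and SARGE.

## 3 Tight Bounds for Variance-Reduced Hamiltonian Monte Carlo

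For a step size $h$, put $\theta=e^{-\gamma h}$, $a=(1-\theta)/\gamma$ and $a_1=(h-a)/\gamma$. Algorithm 1 of [1] integrates (1) with the gradient frozen at $\tilde\nabla_k$:
$$x_{k+1}=x_k+av_k-a_1\tilde\nabla_k+n^x_k,\qquad v_{k+1}=\theta v_k-a\tilde\nabla_k+n^v_k. \tag{3}$$
The noise is centered Gaussian and independent across steps and coordinates. In each coordinate,
$$\mathbb E(n^v)^2=1-\theta^2,\qquad \mathbb E\,n^xn^v=\frac{(1-\theta)^2}{\gamma},\qquad \mathbb E(n^x)^2=\frac{2\gamma h-3+4\theta-\theta^2}{\gamma^2}.$$

A tuning $(\gamma,h,b,p)$ may depend on $N,\kappa,d,\varepsilon$. We call it *$\varepsilon$-accurate after $K$ steps* if $W_2(x_k,p^*)\le\varepsilon$ for every $k\ge K$ and every instance satisfying Assumptions 1–3. This is the type of guarantee proved in [1].

**Theorem 1 (Lower bound).** *Let $N\ge2$, $\kappa\ge2$ and $0<\varepsilon\le\sqrt d/200$. Run (3) with SAGA, SARAH, SARGE or either version of SVRG. Every tuning that is $\varepsilon$-accurate after $K$ steps satisfies*
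$$\mathcal Q\ge c\left[N+\kappa+\frac{\sqrt{\kappa d}}{\varepsilon}+\left(\frac{N^2\kappa^2d}{(\varepsilon+\varepsilon^2)\log(\sqrt d/\varepsilon)}\right)^{1/3}\right].$$

**Theorem 2 (Upper bound).** *There is an absolute constant $c_1>0$ with the following property. Under Assumptions 1–3, run (3) with periodic SVRG and $\gamma=1$. Suppose that*
$$ph\le\kappa^{-1/2},\qquad \eta:=\kappa^2h^2+\frac{\kappa^2p^2h^3}{b}\le c_1.$$
*Then, for every $k\ge0$,*
$$W_2^2(x_k,p^*)\le Cd\left[\Big(\kappa+\log\frac1h\Big)e^{-ckh}+\eta\right].$$

**Corollary 1.** *For $0<\varepsilon\le\sqrt d$, periodic SVRG-HMC with $\gamma=1$, $b=1$, $p=N$ and a suitable step size is $\varepsilon$-accurate at cost*
$$\tilde O\big(N\kappa^{1/2}+\kappa d^{1/2}\varepsilon^{-1}+N^{2/3}\kappa^{2/3}d^{1/3}\varepsilon^{-2/3}\big).$$

**Corollary 2.** *Let $N,\kappa\ge2$, and let $\varepsilon\le\sqrt d/200$ be bounded below by a positive constant. If*
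$$N\kappa^{-1/2}\le d/\varepsilon^2\le N^4\kappa^{-2},$$
*then the least cost over all these estimators and tunings is $\tilde\Theta(N^{2/3}\kappa^{2/3}d^{1/3}\varepsilon^{-2/3})$. For bounded $\kappa$, the least cost is $\tilde\Theta(N+d^{1/2}\varepsilon^{-1}+N^{2/3}d^{1/3}\varepsilon^{-2/3})$, without the displayed restriction.*

**Remark 1.** For $b=1$, the high precision regime of [1] has $d/\varepsilon^2\ge N$. There the first term of Corollary 1 is dominated by the third, and what remains is the bound of [1] with $\sqrt\kappa$ in place of $\kappa$.

**Remark 2.** Periodic SVRG belongs to the framework of [1], although that paper uses the loopless version. With $Q_j=N\sum_i\mathbb E\|\nabla f_i(x_{j+1})-\nabla f_i(x_j)\|^2$, Cauchy–Schwarz gives $\mathbb E\|e_{k+1}\|^2\le\frac{3p}b\sum_{j\le k}(1-1/p)^{k-j}Q_j$. This is the mean squared error part of the MSEB property.

### 3.1 A Hard Instance for the Specific Estimators

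Choose signs $s_i=\pm1$ with $\sum_is_i=0$, taking $s_N=0$ if $N$ is odd. Let
$$f_i(x)=\frac{1+\sigma s_i}{2N}\|x\|^2,\qquad \sigma=\kappa-1,\qquad x_0=0. \tag{4}$$
The target is the standard Gaussian. Put $\bar s_k=\frac1b\sum_{i\in\mathcal B_k}s_i$ and $\nu=\mathbb E\bar s_k^2$, so that $\nu\ge\frac{N-b}{bN}$.

Let $\mathcal G$ be the $\sigma$-field of the Gaussian noise. Let $X_k$ be the full gradient chain driven by the same noise, and write $\Delta X_k=X_k-X_{k-1}$.

**Lemma 1.** *On the instance (4), $\mathbb E[\bar s_ke_k\mid\mathcal G]=\sigma\nu\Lambda_k$ for $k\geq1$, where $\Lambda_0=0$ and $\Lambda_k$ is as follows.*

| Estimator | $\rho_B$ | $\Lambda_k$ |
|---|---|---|
| SAGA | $1$ | $\Delta X_k+(1-q)\Lambda_{k-1}$ |
| loopless SVRG | $1$ | $(1-q)(\Delta X_k+\Lambda_{k-1})$ |
| periodic SVRG | $1$ | $\mathbf 1_{p\nmid k}(\Delta X_k+\Lambda_{k-1})$ |
| SARAH | $q$ | $(1-q)\Delta X_k$ |
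| SARGE | $q$ | $\Delta X_k$ |

**Remark 3.** Informally, an unbalanced batch exerts a force proportional to the recent velocity. It changes the friction without changing the Gaussian noise, so all coordinates are heated or cooled together. The unbiased estimators apply about $1/q$ past increments once, and the biased ones apply one increment about $1/q$ times. This is why the smaller mean squared error of SARAH and SARGE does not evade Theorem 1.

**Remark 4.** The factor $\kappa^{2/3}$ uses nonconvex components, which [1] allows. Taking $\sigma=1$ makes all components convex, and the proof then gives the last term of Theorem 1 without this factor.

## 4 Conclusion

We determined all four exponents in the variance-reduction term of the framework of [1]. The exponent of $\kappa$ can be halved. In the range of Corollary 2, no tuning of SAGA, SVRG, SARAH or SARGE does better, up to logarithms.

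Outside that range our bounds can differ by a factor $\sqrt\kappa$. For $\varepsilon\ll1$, their last terms also differ by a factor $\varepsilon^{-1/3}$. The upper bound is proved only for periodic SVRG. The lower bound concerns these estimators with constant parameters, and is not an oracle lower bound for arbitrary samplers.

## Appendix A. Proofs of the Main Theorems

### A.1 Proof of Theorem 1

Suppose that $f=\frac\lambda2\|x\|^2$. In each coordinate, the full gradient chain has transition matrix
$$M_\lambda=\begin{pmatrix}1-\lambda a_1&a\\-\lambda a&\theta\end{pmatrix}.$$
By (2), $\mathbb E[e_k\mid\mathcal G]=0$. Linearity then gives
$$\mathbb E[x_k\mid\mathcal G]=X_k. \tag{5}$$
For $\lambda=1$, put $r_n=(M_1^n)_{11}$ and $\phi_n=r_{n-1}-r_n$. The first column of $I-M_1$ is $(a_1,a)^\top$, so
$$x_T=X_T-\sum_{k<T}\phi_{T-k}\,e_k. \tag{6}$$

By Lemmas 2 and 3 below, the full gradient chain for $\lambda=1$ has limiting autocovariances $\Gamma_n$ in each coordinate, with $\Gamma_0>1$. Moreover, there is an integer $J\ge1$ such that
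$$c\,(\kappa+\sqrt\kappa/\bar\varepsilon)\le J\le K,\qquad \phi_n\ge0\quad(n\le4J), \tag{7}$$
$$\phi_n\ge\frac1{256J},\qquad \Gamma_{n-1}-\Gamma_n\ge\frac{\Gamma_0}{256J}\qquad(J<n\le4J). \tag{8}$$

The first three terms of the theorem follow from (7). If $b>N/2$ or $q>1/4$, then
$$\mathcal Q\ge NK/4\ge cN\kappa^{1/3}(\sqrt\kappa/\bar\varepsilon)^{2/3}=cN(\kappa/\bar\varepsilon)^{2/3},$$
which gives the last term. We therefore assume $b\le N/2$ and $q\le1/4$. We use the instance (4), for which $\nu\ge1/(2b)$.

**Step 1: accuracy limits the influence of the batches.** Take $T\ge K$ large. Conditionally on the estimator's draws, $x_T\sim\mathcal N(0,R^2I_d)$ for a random $R\ge0$. From now on $x_k,X_k,e_k,\Lambda_k$ denote first coordinates. Put
$$\varsigma=(\mathbb EX_T^2)^{1/2},\qquad \alpha=\mathbb E[x_TX_T\mid\text{the estimator's draws}]/\varsigma.$$
For large $T$ we have $\varsigma\ge1$. Cauchy–Schwarz gives $|\alpha|\le R$, and (5) gives $\mathbb E\alpha=\varsigma$. In particular $\mathbb ER^2\ge1$, and Lemma 4 yields
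$$\mathbb E(R-1)^2\le\varrho^2:=4(\varepsilon+\varepsilon^2)/d\le1.$$
Since $\mathbb E(\alpha-1)\ge0$, it follows that
$$\mathbb E|\alpha-1|\le2\,\mathbb E(\alpha-1)_+\le2\varrho,\qquad \|\alpha-1\|_{L^2}\le3.$$

Let $\Psi$ be any centered variable with $\mathbb Ee^{t\Psi}\le e^{t^2/2}$ for all $t$. Apply Hölder's inequality with exponent $r=2+\log(1/\varrho)$, and interpolate between the last two bounds. This gives
$$\mathbb E[\Psi\alpha]=\mathbb E[\Psi(\alpha-1)]\le C\sqrt r\,(2\varrho)^{1-2/r}3^{2/r}\le C\varrho\sqrt{\log(1/\bar\varepsilon)}. \tag{9}$$

**Step 2: the influence of one batch.** For $j<k$ we have $\mathbb E[\bar s_ke_j\mid\mathcal G]=0$. For $j\ge k$, (2) and Lemma 1 give
$$\mathbb E[\bar s_ke_j\mid\mathcal G]=(1-\rho_B)^{j-k}\sigma\nu\Lambda_k.$$
Substituting into (6), we obtain the exact identity
$$\mathbb E[\bar s_{T-n}\alpha]=-\sigma\nu F_nG_n,\qquad F_n=\sum_{j=0}^{n-1}(1-\rho_B)^j\phi_{n-j},\qquad G_n=\frac{\mathbb E[\Lambda_{T-n}X_T]}{\varsigma}. \tag{10}$$

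**Step 3: the total influence is large.** As $T\to\infty$, the quantity $\mathbb E[\Delta X_{T-n}X_T]/\varsigma$ tends to $(\Gamma_n-\Gamma_{n+1})/\sqrt{\Gamma_0}$. By (8) and $\Gamma_0>1$, for all large $T$,
$$\mathbb E[\Delta X_{T-n}X_T]/\varsigma\ge\frac1{256J}\qquad(J<n\le3J). \tag{11}$$
Let $l=\min\{J,\lfloor1/(4q)\rfloor\}$. Then $l\ge1$ and $(1-q)^l\ge3/4$. We claim that, for some large $T$,
$$\Sigma^2:=\sum_{n=1}^{3J}F_n^2G_n^2\ge c\,l^2/J^3. \tag{12}$$

*SARAH and SARGE.* Let $2J<n\le3J$. By (11), $G_n\ge c/J$. All terms of $F_n$ are nonnegative, and the first $l$ are each at least $c/J$. Summing over $n$ gives (12).

*SAGA and loopless SVRG.* Here $F_n=\phi_n\ge c/J$ for $J<n\le3J$. For $J<n\le2J$, iterate the recursion of Lemma 1 $l$ times and use (11). We obtain
$$G_n-(1-q)^lG_{n+l}\ge cl/J.$$
Hence $G_n^2+G_{n+l}^2\ge cl^2/J^2$, and summing gives (12).

*Periodic SVRG.* The same argument gives $G_n-G_{n+l}\ge cl/J$, unless one of $T-n,\dots,T-n-l+1$ is a multiple of $p$. For each $n$, this excludes $l\le p/4$ residues of $T$ modulo $p$. Some residue therefore works for at least three quarters of the $n\in(J,2J]$. Choosing $T$ in that class proves (12).

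**Step 4: conclusion.** Set
$$\Psi=-\frac{\sqrt b}{\Sigma}\sum_{n=1}^{3J}F_nG_n\bar s_{T-n}.$$
The batches are independent, and Hoeffding's bound for sampling without replacement [18] gives $\mathbb Ee^{t\bar s_k}\le e^{t^2/(2b)}$. Thus (9) applies to $\Psi$. By (10),
$$\mathbb E[\Psi\alpha]=\sigma\nu\sqrt b\,\Sigma\ge\frac{\kappa\Sigma}{4\sqrt b}.$$
Finally, $bJ\le\mathcal Q$ and $l/J\ge\min\{1,1/(8qK)\}\ge N/(8\mathcal Q)$. Therefore
$$\frac{\kappa^2N^2}{\mathcal Q^3}\le C\,\frac{\kappa^2l^2}{bJ^3}\le C\,\frac{\varepsilon+\varepsilon^2}{d}\log\frac1{\bar\varepsilon}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Put $\omega=\sqrt\kappa$ and $\tau=ph\le1/\omega$. Since $h\le\omega h\le\kappa h\le\sqrt{c_1}$, these three quantities may be assumed small. Write $z_k=(x_k,v_k)$.

**The Lyapunov function.** Let $Z=(X,V)$ be a random point of phase space. Let $H(Z)$ be its relative entropy with respect to $p^*\otimes\mathcal N(0,I)$, and put $H_x=\mathrm{KL}(X\|p^*)$ and $H_v=H-H_x$. When $H<\infty$, let $Y\sim p^*$ be the image of $X$ under the optimal transport map. Following Lu [13], define
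$$\mathcal C(Z)=\mathbb E\langle X-Y,V\rangle,\qquad \mathcal L=H+\mathcal C/256.$$
Talagrand's inequality states that $W_2^2\le2\,\mathrm{KL}$ for a 1-strongly log-concave reference measure. It gives $\mathbb E\|X-Y\|^2\le2H_x$ and $\mathbb E\|\mathbb E[V|X]\|^2\le2H_v$. Hence
$$|\mathcal C|\le2\sqrt{H_xH_v}\le H,\qquad H/2\le\mathcal L\le2H. \tag{13}$$

**The auxiliary chain.** Let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla f(x)$, and let $\hat x_s(z)$ be the position of $\Phi_{-s}z$. Put
$$u_k=\frac Nb\sum_{i\in\mathcal B_k}\nabla f_i-\nabla f,\qquad j_k=k\bmod p.$$
The SVRG error is $e_k=u_k(x_k)-u_k(x_{k-j_k})$.

We define a chain $\bar z_k=(\bar x_k,\bar v_k)$ that is used only in the proof. It starts from $\bar z_0\sim\mathcal N(z_0,h^2I_{2d})$, drawn independently of everything else. In place of the snapshot it uses a reconstruction from the present state:
$$\hat e_k=u_k(\bar x_k)-u_k\big(\hat x_{j_kh}(\bar z_k)\big).$$
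Write $(\Delta^x_k,\Delta^v_k)=\bar z_k-z_k$, and set
$$\zeta_k=(\omega\Delta_k^x,\ \omega\Delta_k^x+\Delta_k^v),$$
$$U_k=\nabla f(\bar x_k)-\nabla f(x_k)+\Big(\frac{1-\theta}h-2\omega\Big)\Delta_k^v-2\kappa\Delta_k^x.$$
The control $U_k$ steers the auxiliary chain toward the algorithm, and $\|U_k\|\le C\omega\|\zeta_k\|$. The state $\bar z_{k+1}$ is obtained from $\bar z_k$ by four moves.

1. Subtract $h\hat e_k$ from the velocity.
2. Apply $\Phi_{t_k}$.
3. Replace the velocity $v$ by $\theta v+n^v_k+hU_k$.
4. Apply $\Phi_{h-t_k}$.

The deterministic times $t_k\in[0,h]$ are chosen successively in Lemma 7. Let
$$D_k=d+\max_{k-j_k\le j\le k}\big(H(\bar z_j)+\mathbb E\|\zeta_j\|^2\big).$$

**The recursion.** Lemmas 7 and 8 give
$$\mathcal L(\bar z_{k+1})\le(1-ch)\mathcal L(\bar z_k)+Ch\kappa\,\mathbb E\|\zeta_k\|^2+Ch\eta D_k, \tag{14}$$
$$\mathbb E\|\zeta_{k+1}\|^2\le\Big(1-\frac{\omega h}4\Big)\mathbb E\|\zeta_k\|^2+\frac{Ch}{\omega}\,\eta D_k. \tag{15}$$
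Put $\mathcal V_k=\mathcal L(\bar z_k)+C_1\omega\,\mathbb E\|\zeta_k\|^2$, where $C_1\ge1$ is a large absolute constant. The decrease in (15) then pays for the middle term of (14). So, for absolute constants $c_2\le1$ and $C_2$,
$$\mathcal V_{k+1}\le(1-c_2h)\mathcal V_k+C_2h\eta\Big(d+\max_{k-j_k\le j\le k}\mathcal V_j\Big).$$
Since $ph\le1$, we have $(1-c_2h/2)^{-p}\le2$. If $c_1\le c_2/(4C_2)$, induction on $k$ gives
$$\mathcal V_k\le(1-c_2h/2)^k\,\mathcal V_0+(2C_2/c_2)\,\eta d.$$

From $\frac12\|x\|^2\le f(x)\le\frac\kappa2\|x\|^2$ we get $H(\bar z_0)\le\kappa d+2d\log(1/h)$. Also $\omega\mathbb E\|\zeta_0\|^2\le Cd$. Finally, by Talagrand's inequality,
$$W_2^2(x_k,p^*)\le2\,\mathbb E\|\Delta_k^x\|^2+4H(\bar z_k)\le C\mathcal V_k.\qquad\blacksquare$$

## Appendix B. Technical Lemmas

### B.1 Lemmas for the lower bound

In Lemmas 2 and 3, the tuning satisfies the hypotheses of Theorem 1. Put $\delta=\gamma h$ and $\beta=h/\gamma$, so that $ah=\beta(1-\theta)$.

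**Lemma 2.** *For each $\lambda\in[1,\kappa]$ we have $M_\lambda^n\to0$, and the stationary position variance of the full gradient chain satisfies $\lambda\Gamma_0\ge1+\lambda\beta/8$. Moreover,*
$$\beta\le24\min\{1/\kappa,\ \bar\varepsilon/\sqrt\kappa\}.$$

*Proof.* Use the instance $f_i=\frac{\lambda}{2N}\|x\|^2$. By accuracy and (5), $\mathbb E\|X_k\|^2$ is bounded. The noise covariance is positive definite, so the first row of $M_\lambda^n$ is square summable in $n$. The first rows of $I$ and $M_\lambda$ span $\mathbb R^2$, so $M_\lambda^n\to0$.

Eliminating the velocity gives, in one coordinate,
$$X_{k+1}=AX_k-BX_{k-1}+w_k,\qquad A=1+\theta-\lambda a_1,\qquad B=\theta+\lambda a_2.$$
Here $w_k=n^x_k-\theta n^x_{k-1}+an^v_{k-1}$ and $a_2=(1-\theta-\delta\theta)/\gamma^2$. We have $a_1,a_2>0$ and $a_1+a_2=ah$. Stability gives $|A|<1+B<2$.

Let $\mu_0=\mathbb Ew_k^2$ and $\mu_1=\mathbb Ew_kw_{k+1}$. The noise covariances give
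$$\mu_1=\frac{2\theta(\sinh\delta-\delta)}{\gamma^2}=2a_2-a^2\ge0,\qquad \mu_0+2\mu_1=2ah(1-\theta),$$
and $\mu_0-2\mu_1=\mathbb E((1+\theta)n^x-an^v)^2\ge0$. The stationary autocovariances satisfy
$$\Gamma_{n+1}=A\Gamma_n-B\Gamma_{n-1}\quad(n\ge1),\qquad (1+B)\Gamma_1=A\Gamma_0+\mu_1, \tag{16}$$
and $\Gamma_0=A\Gamma_1-B\Gamma_2+A\mu_1+\mu_0$. Solving these equations, and using $1+B-A=\lambda ah$, we find
$$\Gamma_0=\frac{(1+B)\mu_0+2A\mu_1}{(1-B)((1+B)^2-A^2)},\qquad \lambda\Gamma_0-1=\frac{\lambda}{1-B}\left[a_2+\frac{\mu_0-2\mu_1}{2(1+A+B)}\right].$$

If $\delta\le1$, the bracket is at least $a_2\ge a^2/2\ge ah/4$. In this case $B<1$ also gives $\lambda\beta<4$.

If $\delta>1$, use $a_2\ge\mu_1/2$ and $1+A+B<4$. The bracket is then at least $(\mu_0+2\mu_1)/8\ge ah/8$. In this case $\lambda ah=1+B-A<4$ gives $\lambda\beta<8$.

Since $1-B\le1-\theta$, both cases give $\lambda\Gamma_0-1\ge\lambda\beta/8$.

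Now take $\lambda=\kappa$. Accuracy and (5) imply $\kappa\Gamma_0\le(1+\bar\varepsilon\sqrt\kappa)^2$. If $\bar\varepsilon\sqrt\kappa\le1$, this gives $\kappa\beta\le24\bar\varepsilon\sqrt\kappa$. Together with $\kappa\beta<8$, it proves the last claim. $\square$

**Lemma 3.** *There is an integer $J\ge1$ satisfying (7) and (8).*

*Proof.* Take $\lambda=1$. Both $y_n=r_n$ and $y_n=\Gamma_n/\Gamma_0$ satisfy
$$y_0=1,\qquad 0\le y_0-y_1\le ah,\qquad y_{n+1}=Ay_n-By_{n-1}\quad(n\ge1).$$
For $r_n$, this follows from $r_1=1-a_1$ and Cayley–Hamilton. For $\Gamma_n$, it follows from (16), which gives $0\le(1+B)(\Gamma_0-\Gamma_1)=ah\Gamma_0-\mu_1$. The decrements $\partial_n=y_{n-1}-y_n$ therefore obey
$$\partial_{n+1}=\theta\partial_n+a_1y_n+a_2y_{n-1}.$$

Let $g_n=\beta(1-\theta^n)$. This sequence is increasing and concave, with $g_0=0$ and $g_{n+1}=\theta g_n+ah$. Let $J$ be the largest integer with $4Jg_{4J}\le1/2$. Lemma 2 gives $\beta\le1/8$, so $J\ge1$. By induction on $n$,
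$$g_{n-1}/2\le\partial_n\le g_n,\qquad 1/2\le y_n\le1\qquad(1\le n\le4J).$$
Concavity and the maximality of $J$ give
$$g_J\ge g_{8J}/8\ge g_{4(J+1)}/8\ge\frac1{128J}.$$
This proves (8). It also gives $J\ge1/(128\beta)$, and Lemma 2 turns this into the lower bound on $J$.

Finally, start the algorithm on $f_i=\|x\|^2/(2N)$ with $\|x_0\|=\sqrt d$. By (5), $\mathbb Ex_K=r_Kx_0$. Accuracy forces $|r_K|\le\bar\varepsilon<1/2$, so $K>4J$. $\square$

**Lemma 4.** *Let $G\sim\mathcal N(0,I_d)$, and let $R\ge0$ be independent of $G$ with $\mathbb ER^2\ge1$. If $W_2(RG,G)\le\varepsilon$, then $\mathbb E(R-1)^2\le4(\varepsilon+\varepsilon^2)/d$.*

*Proof.* Let $\chi=\|G\|$, so that $\operatorname{Var}\chi\le1$ and $(\mathbb E\chi)^2\ge d/2$. The means of $R\chi$ and $\chi$ differ by at most $\varepsilon$, and so do their standard deviations. The first fact gives $(\mathbb E\chi)^2(\mathbb ER-1)^2\le\varepsilon^2$. Since
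$$\operatorname{Var}(R\chi)=\mathbb ER^2\operatorname{Var}\chi+(\mathbb E\chi)^2\operatorname{Var}R,$$
the second gives $(\mathbb E\chi)^2\operatorname{Var}R\le2\varepsilon+\varepsilon^2$. Add the two bounds. $\square$

### B.2 Lemmas for the upper bound

Write $S$ for differential entropy. We use Fathi's theorem [17]: if $\mu$ is centered, then
$$W_2^2(\mu,\mu')\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I))+2\,\mathrm{KL}(\mu'\|\mathcal N(0,I)).$$
Equivalently, if $(P,P')$ is an optimal coupling of square-integrable vectors and $\mathbb EP=0$, then
$$\mathbb E\langle P,P'\rangle\ge S(P)+S(P')-d\log2\pi. \tag{17}$$

The next lemma is the Hamiltonian form of Lu's corrector inequality [13]; see also [15]. We give a proof from (17), which needs no regularity of the law.

**Lemma 5.** *Let $H(Z_0)<\infty$ and $Z_s=\Phi_sZ_0$. Then $H(Z_s)$ is constant. If $2H_v(Z_s)-H_x(Z_s)\le\bar R$ for all $s\in[0,t]$, then $\mathcal C(Z_t)\le\mathcal C(Z_0)+\bar Rt$.*

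*Proof.* The flow preserves volume and energy, so it preserves $H$. Write $Z_s=(X_s,V_s)$ and $\mathcal W(s)=\frac12W_2^2(X_s,p^*)$. We first show that, as $s\to0$,
$$\mathcal W(s)\le\mathcal W(0)+s\,\mathcal C(Z_0)+\frac{s^2}2\big(2H_v(Z_0)-H_x(Z_0)\big)+o(s^2). \tag{18}$$
By reversing the velocity, it suffices to treat $s>0$.

Write $Z_0=(X,V)$ and $\bar V=\mathbb E[V|X]$. For $0\le r\le s$, put
$$X^r=X+s\bar V-\tfrac{s^2}2\nabla f(X)+r(V-\bar V).$$
Then $X_s=X^s+O(s^3)$ in $L^2$. For a random vector $P$, let $\mathcal M(P)$ be the largest value of $\mathbb E\langle P,P'\rangle$ over couplings with $P'\sim p^*$. This functional is Lipschitz in $L^2$.

For $r>0$, the vector $X^r$ has a density. By Brenier's theorem, its optimal image $Y^r\sim p^*$ is the gradient of a convex function evaluated at $X^r$. We have $\mathcal M(X^{r'})\ge\mathbb E\langle X^{r'},Y^r\rangle$, with equality at $r'=r$. Hence
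$$\frac d{dr}\mathcal M(X^r)=\mathbb E\langle V-\bar V,Y^r\rangle\quad\text{for almost every }r.$$

The data processing inequality $I(Y^r;X)\le I(X^r;X)$ reads
$$S(Y^r/r\mid X)\ge S(p^*)-S(X^r)+S(V|X).$$
Given $X$, the vector $V-\bar V$ is centered, and $Y^r/r$ is the gradient of a convex function of it. So the pair is optimally coupled, and (17) applies conditionally. We obtain
$$\mathbb E\langle V-\bar V,Y^r\rangle\ge r\big[2S(V|X)+S(p^*)-S(X^r)-d\log2\pi\big].$$
Differential entropy is upper semicontinuous under $L^2$ convergence. Thus $\sup_{0<r\le s}S(X^r)\le S(X)+o(1)$.

Now integrate over $r$, use $\mathcal M(X^0)\ge\mathbb E\langle X^0,Y\rangle$, and substitute into
$$\mathcal W(s)=\tfrac12\mathbb E\|X_s\|^2+\tfrac12\mathbb E\|Y\|^2-\mathcal M(X_s).$$
This gives an upper bound of the form (18), in which the coefficient of $s^2/2$ is
$$\big[\mathbb E\|V\|^2+d\log2\pi-2S(V|X)\big]-\big[\mathbb E\langle X-Y,\nabla f(X)\rangle+S(p^*)-S(X)\big].$$
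The first bracket equals $2H_v$. By convexity of $f$, the second is at least $\mathbb Ef(X)-\mathbb Ef(Y)+S(p^*)-S(X)=H_x$. This proves (18).

Apply (18) at every time in $[0,t]$. The continuous function $g(s)=\mathcal W(s)-\bar Rs^2/2$ has nonpositive upper symmetric second derivative, so it is concave on $[0,t]$. The first-order terms of (18) at the two endpoints give
$$\mathcal C(Z_t)-\bar Rt\le g'_-(t)\le g'_+(0)\le\mathcal C(Z_0).\qquad\square$$

In the remaining lemmas we fix $k$ and write $D=D_k$. We use the notation $|P|_2=(\mathbb E\|P\|^2)^{1/2}$.

**Lemma 6.** *For $k-j_k\le j\le k$,*
$$|v_j|_2+|\bar v_j|_2\le C\sqrt D,\qquad |\nabla f(x_j)|_2+|\nabla f(\bar x_j)|_2\le C\omega\sqrt D,$$
$$|e_j|_2+|\hat e_j|_2\le C\kappa\tau\sqrt{D/b}\le C\omega\sqrt D.$$
*Moreover,*
$$|e_k-\hat e_k|_2^2\le C\kappa|\zeta_k|_2^2+C\kappa^2\tau^3D/b. \tag{19}$$

*Proof.* Let $\mathcal E(z)=f(x)+\|v\|^2/2$. Convexity gives $\mathcal E(z/2)\le\mathcal E(z)/2$, so $\int e^{-\mathcal E/2}\le4^d\int e^{-\mathcal E}$. The variational formula for relative entropy then gives $\mathbb E\,\mathcal E(\bar z_j)\le2H(\bar z_j)+3d$. Since $\|\nabla f\|^2\le2\kappa f$, the first two bounds follow for $\bar z_j$. They transfer to $z_j$ through $\zeta_j$.

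For fixed $x$ and $y$, averaging over the batch gives
$$\mathbb E\|u_j(x)-u_j(y)\|^2\le\kappa^2\|x-y\|^2/b. \tag{20}$$
Conservation of energy gives $\|x-\hat x_s(z)\|\le s\sqrt{2\mathcal E(z)}$. Together with (20), this bounds $\hat e_j$.

Let $e_*$ be the maximum of $|e_j|_2$ over the stated range. By (3), $|x_{j+1}-x_j|_2\le Ch\sqrt D+h^2e_*$. So (20) gives
$$e_*\le\kappa\tau b^{-1/2}(C\sqrt D+he_*).$$
Since $\kappa\tau h\le1/2$, this bounds $e_*$.

To prove (19), let $(X_t,V_t)$ be the solution of (1) with frozen gradients that interpolates (3). Then $|V_t|_2\le C\sqrt D$ on $[(k-j_k)h,kh]$. For $t=kh$ and $0\le s\le j_kh$,
$$X_{t-s}=x_k-\int_0^sV_{t-r}\,dr,\qquad V_{t-s}=v_k+\int_0^s\nabla f(X_{t-r})\,dr+P_s,$$
where
$$P_s=\int_{t-s}^t\big(V_r+\nabla f(x_{\lfloor r/h\rfloor})-\nabla f(X_r)+e_{\lfloor r/h\rfloor}\big)dr-\sqrt2\,(W_t-W_{t-s}).$$
The errors $e_j$ are orthogonal in $L^2$, and $he_*^2\le C\eta D$. Therefore
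$$|P_s|_2^2\le C(\tau^2D+\tau^2\kappa^2h^2D+\tau he_*^2+\tau d)\le C\tau D.$$

The backward flow from $z_k$ solves the same equations with $P=0$. So $m_*=\max_s|X_{t-s}-\hat x_s(z_k)|_2$ satisfies
$$m_*\le C\tau\sqrt{\tau D}+\tfrac12\kappa\tau^2m_*.$$
As $\kappa\tau^2\le1$, we conclude that $|x_{k-j_k}-\hat x_{j_kh}(z_k)|_2^2\le C\tau^3D$. The same comparison between two backward flows gives
$$\|\hat x_s(z)-\hat x_s(z')\|\le2\big(\|x-x'\|+s\|v-v'\|\big)\qquad(0\le s\le\tau). \tag{21}$$
Combining these two estimates with (20) proves (19). $\square$

**Lemma 7.** *There is a deterministic $t_k\in[0,h]$ for which (14) holds.*

*Proof.* **Move 1.** The batch is independent of $\bar z_k$, and $\mathbb E[\hat e_k\mid\bar z_k]=0$. So $\mathcal C$ is unchanged, and the expected energy increases by $\frac12h^2|\hat e_k|_2^2\le Ch\eta D$.

For a fixed batch, regard $\hat e_k$ as a function of $(x,v)$. By (21), $h\hat e_k$ is Lipschitz in $v$ with constant $4h\kappa\tau\le1/2$. The move is therefore a bi-Lipschitz bijection, with Jacobian determinant $\det(I-\mathsf A)$, where $\mathsf A=h\nabla_v\hat e_k$.

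At almost every point, $\mathsf A$ is a centered batch average of matrices of operator norm at most $2h\kappa\tau$. Hence
$$\mathbb E\mathsf A=0,\qquad \mathbb E\|\mathsf A\|_F^2\le4h^2\kappa^2\tau^2d/b\le4h\eta d.$$
The power series of the logarithm gives $\log\det(I-\mathsf A)\ge-\operatorname{tr}\mathsf A-\|\mathsf A\|_F^2$. Since conditioning on the batch can only lower differential entropy, the move lowers $S$ by at most $4h\eta d$. Altogether, it raises $\mathcal L$ by at most $Ch\eta D$.

**Move 3.** Let $(X,V)$ be the state before this move, and use primes for the state after it. In law, the move consists of two half steps with independent standard Gaussians:
$$V^\circ=\sqrt\theta\,V+\sqrt{1-\theta}\,G_1,\qquad V'=\sqrt\theta\,V^\circ+\sqrt{1-\theta}\,G_2+hU_k.$$
By the Gaussian logarithmic Sobolev inequality, the first half step multiplies $H_v$ by at most $\theta$. Without the shift $hU_k$, the second would preserve the reference measure. By the chain rule, convexity of relative entropy and data processing, it raises $H$ by at most $h^2|U_k|_2^2/(2(1-\theta))$. As $1-\theta\ge h/2$,
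$$H'\le H-\tfrac h2H_v+h|U_k|_2^2. \tag{22}$$
The position is unchanged, so
$$\mathcal C'=\theta\,\mathcal C+h\,\mathbb E\langle X-Y,U_k\rangle\le\mathcal C+h\big(|\mathcal C|+H/16+8|U_k|_2^2\big). \tag{23}$$

**Choice of $t_k$.** Let $Z$ be the state after move 1, and put $H=H(Z)$.

Suppose first that $H_v(\Phi_tZ)\le H/16$ for every $t\in[0,h]$. Take $t_k=h$. By Lemma 5, move 2 lowers $\mathcal C$ by at least $13hH/16$. Before move 3, (13) gives $|\mathcal C|\le H/2$. So (22) and (23) show that moves 2–4 change $\mathcal L$ by at most
$$-hH/1024+Ch|U_k|_2^2.$$

Otherwise, choose $t_k$ with $H_v(\Phi_{t_k}Z)>H/16$. By (22), $H$ changes by at most $-hH/32+h|U_k|_2^2$. Apply Lemma 5 to both flows, with $\bar R$ equal to twice the current relative entropy. Together with (23), this shows that $\mathcal C$ rises by at most $4hH+10h|U_k|_2^2$. So $\mathcal L$ changes by at most
$$-hH/64+Ch|U_k|_2^2.$$

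In both cases, (14) follows from (13), the bound for move 1 and $|U_k|_2^2\le C\kappa|\zeta_k|_2^2$. $\square$

**Lemma 8.** *Inequality (15) holds for every $t_k\in[0,h]$.*

*Proof.* Write $\mathcal O(r)$ for a random vector of $L^2$ norm at most $Cr\sqrt D$. Since $a=h+O(h^2)$ and $a_1=O(h^2)$, Lemma 6 gives
$$x_{k+1}=x_k+hv_k+n^x_k+\mathcal O(\omega h^2),$$
$$v_{k+1}=\theta v_k-h\nabla f(x_k)-he_k+n^v_k+\mathcal O(\omega h^2).$$

A flow of duration at most $h$ from $(x,v)$ moves the position by at most $2h\|v\|+h^2\|\nabla f(x)\|$. Also $\hat e_k$ and $U_k$ are $\mathcal O(\omega)$. Hence, throughout the auxiliary step, the position is $\bar x_k+\mathcal O(h)$ and the gradient is $\nabla f(\bar x_k)+\mathcal O(\kappa h)$. The velocity is $\bar v_k+\mathcal O(\omega h)$ before move 3 and $\bar v_k+n^v_k+\mathcal O(\omega h)$ after it. Therefore
$$\bar x_{k+1}=\bar x_k+h\bar v_k+(h-t_k)n^v_k+\mathcal O(\omega h^2),$$
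$$\bar v_{k+1}=\theta\bar v_k-h\nabla f(\bar x_k)-h\hat e_k+hU_k+n^v_k+\mathcal O(\kappa h^2).$$

Subtracting, and inserting the definition of $U_k$, we get
$$\zeta_{k+1}=\begin{pmatrix}1-\omega h&\omega h\\-\omega h&1-\omega h\end{pmatrix}\zeta_k+\mathsf m_k+\mathcal O(\kappa h^2).$$
Here $\mathsf m_k$ collects the terms $h(e_k-\hat e_k)$ and $\omega((h-t_k)n_k^v-n_k^x)$. It is centered given the past. By (19) and $\tau\le1/\omega$,
$$|\mathsf m_k|_2^2\le Ch^2|e_k-\hat e_k|_2^2+C\kappa h^3d\le C\omega^2h^2|\zeta_k|_2^2+Ch\eta D/\omega.$$

The squared operator norm of the matrix is $(1-\omega h)^2+\omega^2h^2\le1-\omega h$. Young's inequality gives
$$|\zeta_{k+1}|_2^2\le\Big(1+\frac{\omega h}2\Big)\Big[(1-\omega h)|\zeta_k|_2^2+|\mathsf m_k|_2^2\Big]+\frac{C\kappa^2h^4D}{\omega h}.$$
Since $\omega h$ is small and $\kappa^2h^2\le\eta$, this proves (15). $\square$

## Appendix C. Proofs of Lemma 1 and Corollaries 1 and 2

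*Proof of Lemma 1.* For each estimator, $\tilde\nabla_k$ equals $\frac1b\sum_{i\in\mathcal B_k}y^i_k$ plus a remainder, where neither the $y_k^i$ nor the remainder depend on $\mathcal B_k$. Put $\lambda_i=1+\sigma s_i$. It suffices to show that $\mathbb E[y_k^i\mid\mathcal G]=\lambda_i\Lambda_k$, because then
$$\mathbb E[\bar s_ke_k\mid\mathcal G]=\mathbb E[\bar s_k(1+\sigma\bar s_k)]\,\Lambda_k=\sigma\nu\Lambda_k.$$
We use (5) and the independence of $x_k$ from the estimator's draws at step $k$.

For SVRG, $y_k^i=\lambda_i(x_k-\tilde x_k)$. The difference $x_k-\tilde x_k$ vanishes at a refresh, and otherwise increases by $x_k-x_{k-1}$. This gives both recursions.

For SAGA, $y_k^i=\lambda_ix_k-N\varphi^i_{k-1}$. The table satisfies
$$\mathbb E[N\varphi^i_k\mid\mathcal G]=(1-q)\,\mathbb E[N\varphi^i_{k-1}\mid\mathcal G]+q\lambda_iX_k,$$
which gives the stated recursion.

For SARAH, $y_k^i$ is $\lambda_i(x_k-x_{k-1})$ times the indicator that no refresh occurs.

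For SARGE, induction on $k$ gives $\mathbb E[N\psi^i_k\mid\mathcal G]=q\lambda_iX_k$. So $y_k^i=\lambda_i(x_k-(1-q)x_{k-1})-N\psi^i_{k-1}$ has conditional mean $\lambda_i\Delta X_k$. $\square$

*Proof of Corollary 1.* In Theorem 2, take $b=1$, $p=N$ and
$$h=c\min\Big\{\frac1{N\sqrt\kappa},\ \frac{\bar\varepsilon}{\kappa},\ \Big(\frac{\bar\varepsilon}{N\kappa}\Big)^{2/3}\Big\}.$$
For small $c$, the hypotheses hold and $Cd\eta\le\varepsilon^2/2$. The other term is at most $\varepsilon^2/2$ for all $k\ge K$, with $K=\tilde O(1/h)$. The cost is $\mathcal Q=N+2K$. $\square$

*Proof of Corollary 2.* The displayed restriction says exactly that the third term of Corollary 1 dominates the other two. Since $\varepsilon$ is bounded below, $\varepsilon+\varepsilon^2=O(\varepsilon^2)$, and Theorem 1 matches that term up to logarithms. For bounded $\kappa$, Theorem 1 matches all three terms. $\square$
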